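\documentclass[aps,prxquantum,twocolumn,floatfix,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\F}{\mathbb F}\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{What does it cost to promise that every delivered pair is perfect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Testing a few entangled pairs cannot show that all the others are good. Users with noiseless memories and gates can get that promise by distillation, and they pay for it in pairs. We ask how many. For independent Bell-diagonal pairs of small infidelity $\varepsilon$, the fraction lost is at least $h(\varepsilon)$, the entropy of the positions of the errors. We show that the surcharge above this floor depends sharply on how many of the three error types occur. With two types, a search protocol of a known kind pays only $O(\varepsilon^2\log(1/\varepsilon))$. This fixes the two-way quantum capacity to first order for such channels, and for independent bit and phase flips. With three equally likely types, every protocol based on local operations and classical communication pays at least a constant times $\varepsilon/\log^2(1/\varepsilon)$, and every stabilizer protocol pays at least a constant times $\varepsilon$. Operations that preserve positivity under partial transposition pay only $O(\varepsilon^{1+\delta})$, for some $\delta>0$. They therefore distil strictly more than local operations from two-qubit Werner states of sufficiently small positive infidelity. Finally, a new protocol hides the type of one error in the position of another. It lowers the first-order surcharge for Werner states to $\varepsilon\log_2(3/2)\approx0.585\,\varepsilon$, against $0.918\,\varepsilon$ for search along one axis. All results are asymptotic, and the exact coefficient for Werner states remains open.
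\end{abstract}
\maketitle

\section{Introduction}
A user of a quantum network would like to hear that every pair handed over is good. Rajpal and Mattarock showed that a common way of checking cannot support this claim~\cite{RM}. If the users measure a few pairs and keep the rest untouched, they can certify an average, but a rare bad pair will usually escape them.

Users who can store many pairs and process them together have another option. They can distil the pairs~\cite{BBPSSW,BDSW} and then check the output with random parities~\cite{Barnum,ASY}. The promise then needs no model of the network, and the question becomes one of price. What fraction of the pairs must be given up?

For a noisy link the answer is one minus its two-way distillable entanglement. This number has been sought since 1996, and it is unknown even for Werner pairs, the standard model of a link. Suppose that each pair carries one of three errors, $X$, $Y$ or $Z$, with total probability $\varepsilon$. Hashing pays $h(\varepsilon)$ to learn where the errors are and $\varepsilon\log_23$ to learn their types, where $h$ is the binary entropy. The Rains bound says that the first payment cannot be avoided~\cite{VP,Rains99,Rains01}. We call anything paid on top of it the \emph{surcharge}.

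In this paper we study the surcharge on good links, where $\varepsilon$ is small (Box~1). We proceed in four steps. First, we show that it vanishes to first order when one error type is absent. Second, we show that for Werner pairs it is of order $\varepsilon$, up to a squared logarithm, whatever local protocol is used. This is our main result. Third, we show that the usual method for such bounds, which allows all operations that preserve positivity under partial transposition (PPT), misses this surcharge by a power of $\varepsilon$. Fourth, we give a protocol that recovers one full bit of the $\log_23$ bits that hashing spends on each error.

The closest earlier result is due to Barber and Pirandola~\cite{BP}. They proved that PPT operations pay no surcharge when one type is absent, and a positive one for Werner pairs. Our first step shows that local operations match the former to first order. Our second and third steps show that they fall well short of PPT operations in the latter case.

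\begin{figure}[t]
\fbox{\parbox{\dimexpr\columnwidth-2\fboxsep-2\fboxrule\relax}{\small
\textbf{Box 1 \textbar\ The idea without formulas.}\par\smallskip
\textbf{The bill.} Users can ask yes-or-no questions about the errors on their pairs. Each bit of information costs one pair.\par\smallskip
\textbf{A discount.} Some questions can be asked by measuring the suspect pairs themselves. Such a measurement can make two different errors equivalent, and then nobody has to pay to tell them apart.\par\smallskip
\textbf{Two kinds of error.} A binary search earns the discount on almost every error. Almost nothing is left to pay for except the positions.\par\smallskip
\textbf{Three kinds of error.} No local method removes the charge for the types. But the users can rule out one wrong type while staying ignorant about the other two, and still earn the discount on almost every error.}}
\end{figure}

\section{Results}
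\subsection{A promise about every pair costs what distillation costs}
We consider the \emph{zero-defect} promise. Whatever the network sends, it must be unlikely that the users raise no alarm and yet deliver a pair that would fail an ideal test. This implies the per-pair promise of Ref.~\cite{RM} at every threshold below one. On a link that behaves as expected, the best yield under this promise is the distillable entanglement (Proposition~\ref{prop:promise}). A wrong model can then cause alarms, but it cannot break the promise.

\subsection{With two error types, only the positions are paid for to first order}
Suppose that only $X$ and $Y$ errors occur. Both flip the $Z$ parity, so a binary search can locate an error without learning its type. Each step of the search has a fair outcome, so it can be made by a direct measurement at no extra cost~\cite{VV,HDD}. Almost every search ends with the bad pair fully measured, and its type no longer matters.

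We show that the remaining surcharge is at most $\varepsilon^2[\log_2(1/\varepsilon)+2]$ for $\varepsilon\le1/6$ (Theorem~\ref{thm:two}). For example, take the channel that flips the bit and the phase independently, each with probability $x$. Its two-way quantum capacity is
\begin{equation}\label{eq:bb84}
1-2h(x)+2x+O\big(x^2\log(1/x)\big).
\end{equation}
Its one-way capacity lacks the term $2x$~\cite{LLS}.

\subsection{With three error types, every local protocol pays more}
For Werner pairs with $\varepsilon\le1/6$ the surcharge is at least a constant times $\varepsilon/\log^2(1/\varepsilon)$ (Theorem~\ref{thm:conv}). The bound holds for any number of rounds, and even for all separable operations. For stabilizer protocols the logarithm can be dropped.

The proof records the successes of a protocol in a polynomial, with one coefficient for each number of errors. A protocol with almost no surcharge would make this polynomial behave like a single large power inside the unit circle. When all three types occur, partial transposition also bounds it on a segment of the negative axis outside the circle. The two demands can be reconciled only if the polynomial grows very fast in other directions. The product form of local operations limits that growth.

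\subsection{Partial transposition alone cannot see this surcharge}
PPT operations are not subject to the same limit. We construct the fast-growing polynomial explicitly and obtain a PPT operation with surcharge $O(\varepsilon^{1+\delta})$ (Theorem~\ref{thm:ppt}). No bound that holds for all PPT operations can therefore give Theorem~\ref{thm:conv}. It also follows that the local and PPT rates differ for all sufficiently good, but imperfect, Werner pairs (Corollary~\ref{cor:sep}).

\subsection{The position of one error can hide the type of another}
A search along a fixed axis sees two thirds of the errors on Werner pairs, so it saves $2/3$ of a bit per error. To save more, the users need an axis that suits each error. Asking for the type would give them one, but would spend the very bit they hope to save.

Our protocol asks for the type added to two bits of the unknown position of another error. The answer says nothing about the type, and it costs nothing extra, because that position must be paid for anyway. The type is now written in a position, and any function of a position is a parity. The users can thus ask a nonlinear question: name one of the two types that this error does \emph{not} have. They search along that axis. The saving rises to one bit per error as $\varepsilon\to0$ (Theorem~\ref{thm:three}).

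\section{Discussion}
\paragraph*{What the promise costs.} Table~\ref{tab:sum} collects the results. Two links with the same fidelity can have surcharges of very different sizes. A network that quotes a yield should therefore report all three Pauli error rates, which the tests of Ref.~\cite{RM} already measure.

\begin{table}[t]
\caption{\label{tab:sum}Surcharge per pair as $\varepsilon\to0$. Decimal entries are first-order terms. Logarithms are to base two.}
\begin{ruledtabular}
\begin{tabular}{ll}
Setting & Surcharge\\\hline
\multicolumn{2}{l}{\emph{Two error types}}\\
Search (Thm.~\ref{thm:two}) & $O(\varepsilon^2\log(1/\varepsilon))$\\
\multicolumn{2}{l}{\emph{Werner pairs, achieved}}\\
Hashing~\cite{BDSW} & $1.585\,\varepsilon$\\
Ref.~\cite{VV} & $1.252\,\varepsilon$\\
One axis (Ref.~\cite{HDD}, Thm.~\ref{thm:two}) & $0.918\,\varepsilon$\\
Hidden types (Thm.~\ref{thm:three}) & $0.585\,\varepsilon$\\
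PPT operations (Thm.~\ref{thm:ppt}) & $O(\varepsilon^{1+\delta})$\\
\multicolumn{2}{l}{\emph{Werner pairs, unavoidable} (Thm.~\ref{thm:conv})}\\
Any local protocol & $\Omega(\varepsilon/\log^2(1/\varepsilon))$\\
Any stabilizer protocol & $\Omega(\varepsilon)$
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph*{Limitations.} We have not found the first-order coefficient for Werner pairs. It lies between $0$ and $\log_2(3/2)$, and we exclude $0$ only for stabilizer protocols. All rates assume independent pairs, noiseless local operations and unlimited memory. The constants in Theorems~\ref{thm:three}--\ref{thm:ppt} are poor, and we claim no numerical improvement at present-day fidelities. Our lower bounds on the price concern the zero-defect promise. A promise at a fixed threshold below one can be cheaper.

\paragraph*{Outlook.} The logarithm in Theorem~\ref{thm:conv} enters through a single estimate, condition (iii) of Lemma~\ref{lem:core}. A sharper estimate there would remove it. We also do not know whether local operations attain the Rains bound exactly when two error types occur.

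\section{Related work}
\paragraph*{Two-way distillation.} Vollbrecht and Verstraete introduced the use of partial breeding with direct measurements~\cite{VV}. Hostens, Dehaene and De Moor explained the gain through fair outcomes and merged errors, and used recursive halving~\cite{HDD}. Lemma~\ref{lem:account} is their accounting, and the protocol of Theorem~\ref{thm:two} is a simplified form of theirs. Only its low-noise analysis is ours. Adaptive stabilizer protocols are studied in Ref.~\cite{AG}, and Refs.~\cite{Abdelhadi,BPsearch} improve the yields at fixed fidelities. We know of no earlier protocol shown to have a Werner coefficient below $h(1/3)\approx0.918$.

\paragraph*{Upper bounds on the rate.} The bound $1-h(\varepsilon)$ is from Refs.~\cite{VP,Rains99,Rains01}; see Ref.~\cite{PLOB} for channels. Lami separated PPT distillation from the regularised Rains bound for qutrit Werner states, using an annular certificate~\cite{Lami}. Barber and Pirandola treated noisy Bell pairs~\cite{BP}. Our Lemma~\ref{lem:core} also works on an annulus and should be read as a low-noise relative of these converses.

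\paragraph*{Borrowed tools.} Evaluating a function on a masked input with a shifted table is a known idea in secure computation~\cite{Beaver,IKMOP}. Here the table is supplied by the noise. The majority polynomial and the facts we use about subharmonic functions~\cite{Ransford} are classical.

\paragraph*{What is new.} The new elements are the growth bound for separable operations and the converse it yields, the PPT construction that separates the two classes on two qubits, and the protocol with hidden types.

\section{Methods}
Here we give the definitions and formal statements. Appendix~\ref{app} contains the proofs.

\subsection{Setting and notation}
We write $\log$ for $\log_2$ and $\Phi_K$ for the maximally entangled state of Schmidt rank $K$, with $\Phi=\Phi_2$. Pauli errors on $n$ pairs are labelled by $e\in(\F_2^2)^n$. The Bell state $\Phi^{e}$ is $\Phi^{\otimes n}$ with $\sigma_e$ applied on one side, and $|e|$ counts the pairs with an error. The form $\ip se\in\F_2$ equals $1$ when $\sigma_s$ and $\sigma_e$ anticommute. A superscript $\Gamma$ denotes partial transposition.

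A link emits independent copies of
\[
\rho=(1-\varepsilon)\Phi+\varepsilon\sum_{a\in\{X,Y,Z\}}\pi_a\Phi^a ,
\]
where $\pi$ is a probability vector. Let $\theta=\min_a\pi_a$. Werner pairs have $\theta=1/3$. Throughout, $0<\varepsilon\le1/6$, so the entropy $H(\rho)=h(\varepsilon)+\varepsilon H(\pi)$ is below one.

For a class $\mathsf O$ of operations, $D_{\mathsf O}(\rho)$ is the supremum of the rates $n^{-1}\log K$ at which $\rho^{\otimes n}$ can be turned into $\Phi_K$ with fidelity tending to one. The surcharge is
\[
\Delta_{\mathsf O}=1-h(\varepsilon)-D_{\mathsf O}(\rho).
\]
LOCC denotes local operations and classical communication. SEP denotes channels with product Kraus operators, and PPT the operations of Ref.~\cite{Rains01}. Stabilizer protocols are defined in Sec.~\ref{sec:plans}. The inclusions between the classes and the Rains bound give
\[
\Delta_{\rm stab}\ge\Delta_{\rm LOCC}\ge\Delta_{\rm SEP}\ge\Delta_{\rm PPT}\ge0 .
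\]
The two-way quantum capacity of the corresponding Pauli channel equals $D_{\rm LOCC}(\rho)$~\cite{BDSW}.

A \emph{delivery protocol} acts on $n$ pairs by LOCC and then either raises an alarm or delivers $m$ pairs. Its \emph{risk} is the largest probability, over all input states, that there is no alarm and the output fails the projective test for $\Phi^{\otimes m}$.

\begin{proposition}[Price of the promise; standard]\label{prop:promise}
The supremum of the yields $m/n$ attainable with vanishing risk, and with vanishing alarm probability on $\rho^{\otimes n}$, is $D_{\rm LOCC}(\rho)$. At risk $\alpha$, the probability of delivering any pair whose fidelity, given all classical records, is below $\tau<1$ is at most $\alpha/(1-\tau)$.
\end{proposition}

\subsection{What local protocols can achieve}\label{sec:plans}
A \emph{check} is a label $s$, and its \emph{answer} is $\ip se$. The users can obtain the answer in two ways. In a \emph{test} they measure $\sigma_s$ and $\bar\sigma_s$ on their own sides and compare. In a \emph{query} they use perfect pairs to read the answer without disturbing the noisy ones.

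A \emph{plan} on $N$ pairs is a finite decision tree of tests and queries. Along each path the tests must be linearly independent, and every check must commute with all earlier tests. Let $T$ be the list of answers and $S$ the span of the tests made. Define the \emph{unfairness}
\[
U=\sum_{\text{test nodes }v}\Pr(v)\,\big[1-H(\text{answer}\mid v)\big].
\]
A \emph{stabilizer protocol} is a plan on $n$ pairs with $n-\log K$ tests on each path and no queries, followed by a Pauli correction and decoding.

\begin{lemma}[Accounting; after Refs.~\cite{VV,HDD}]\label{lem:account}
For every plan on $N$ pairs,
\[
D_{\rm LOCC}(\rho)\ge1-H(\rho)+\frac{H(e\mid T,\,e+S)-U}{N}.
\]
\end{lemma}

\begin{theorem}[Search along one axis]\label{thm:two}
For every link as above,
\[
\Delta_{\rm LOCC}\le\varepsilon h(\theta)+\varepsilon^2[\log(1/\varepsilon)+2].
\]
\end{theorem}
For independent bit and phase flips, $\varepsilon=2x-x^2$ and $\theta\varepsilon=x^2$. Theorem~\ref{thm:two} and the Rains bound then give Eq.~\eqref{eq:bb84}.

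\begin{theorem}[Hidden types]\label{thm:three}
As $\varepsilon\to0$, uniformly in $\pi$,
\[
\Delta_{\rm LOCC}\le\varepsilon\log\tfrac32+O\!\left(\frac{\varepsilon}{\log(1/\varepsilon)}\right).
\]
\end{theorem}
Twirling turns any two-qubit state into a Werner state of the same fidelity~\cite{BDSW}. It is therefore enough to treat Werner pairs, for which we use the following plan.

Identify $\F_2^2$ with the field $\F_4=\{0,1,\omega,\omega^2\}$. On one pair, $\ip ab=1$ exactly when $a$ and $b$ are nonzero and different. Group the pairs into \emph{couples}. A couple with errors $e_1,e_2$ has the \emph{label} $d=e_1+e_2$. The label is nonzero with probability $q=2\varepsilon-\tfrac43\varepsilon^2$, and its three nonzero values are equally likely. We use only checks that act equally on the two pairs of each couple. They all commute, and their answers range over all $\F_2$-linear functionals of the labels.

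Let $c=\lfloor\tfrac16\log(1/q)\rfloor$. Choose a power of two $L$ such that $\lambda=8^cLq$ lies in $[4/c,8/c)$. For small $\varepsilon$ this is possible, and $L\ge4/(c\sqrt q)$. A \emph{block} consists of $8^c$ \emph{cells} of $L$ couples each. A cell has an address
\[
u=\big((\xi_1,\beta_1),\dots,(\xi_c,\beta_c)\big)\in(\F_4\times\{0,1\})^c .
\]
The \emph{total} of a block is the sum of its labels. Each block will receive an \emph{axis} $w\in\F_4$. For a function $g$ from addresses to $\F_4$, put
\[
[g]=\sum_{\text{couples of the block}}g(u)\,\ip wd .
\]
This is linear in the labels, so two queries reveal it.

\begin{definition}[Plan with hidden types]\label{def:plan}
Take generations $0,\dots,J$ of $B$ blocks each.

(i) For each block of generation $0$, query its total $a$ and give it the axis $\omega a$. Call it \emph{active} if $a\ne0$.

(ii) For $t=1,\dots,J$, let each active block of generation $t-1$ offer the slots $j=1,\dots,c$. If there are fewer than $B$ slots, stop the plan. Otherwise give each block of generation $t$ its own slot, in a fixed order. The owner of the slot is its \emph{helper}. For a block with total $a$ and slot $j$, query
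\[
y=a+[\xi_j],\qquad\text{then}\qquad w=\big[\omega^{1+\beta_j}(y+\xi_j)\big],
\]
where the brackets refer to the helper. Give the block the axis $w$. Query $\ip wa$, and call the block active if the answer is $1$.

(iii) For $t=J,\dots,1$, in this order, finish each active block of generation $t$. Query the parity $\sum\ip wd$ of every cell and take the first odd cell. Test the parity of its left half, move to the odd half, and repeat until one couple remains. On that couple, test $\ip{\omega w}{d}$.
\end{definition}
The last test reveals the type. The saving comes from never learning which pair of the couple had the error.

\subsection{What no local protocol can achieve}
\begin{theorem}[Surcharge for three types]\label{thm:conv}
There is an absolute constant $c_0>0$ such that, for $0<\varepsilon\le1/6$ and $\theta>0$,
\[
\Delta_{\rm SEP}\ge\frac{c_0\,\theta^4\varepsilon}{\log^2(1/\varepsilon)},\qquad
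\Delta_{\rm stab}\ge\frac{c_0\,\theta^4\varepsilon}{\log^2(1/\theta)} .
\]
\end{theorem}
Both bounds follow from one lemma. Conditions (i) and (ii) hold for any PPT protocol. Condition (iii) is where locality enters.

\begin{lemma}[Slow growth forces a surcharge]\label{lem:core}
Fix $\rho$ with $\theta>0$, and fix $\Lambda\ge1$. Suppose that for infinitely many $n$ there are an operator $M$ on $n$ pairs and a number $G\ge2^{nh(\varepsilon)}$ such that, with $f(e)=\tr M\Phi^e$,

(i) $0\le M\le I$ and $\tr M\rho^{\otimes n}\ge\tfrac12$;

(ii) $\|M^\Gamma\|_\infty\le2^{-n}G$;

(iii) $\sum_ef(e)\,\ee^{-\theta|e|}\le G\,\ee^{\Lambda\varepsilon n}$.

\noindent Then, with an absolute constant $c_1>0$,
\[
\log G\ge n\big[h(\varepsilon)+c_1\theta^4\varepsilon/\Lambda^2\big]-o(n).
\]
\end{lemma}

\subsection{What PPT operations can achieve}
\begin{theorem}[PPT operations]\label{thm:ppt}
There is an absolute constant $\delta>0$ such that $\Delta_{\rm PPT}=O(\varepsilon^{1+\delta})$ as $\varepsilon\to0$, uniformly in $\pi$.
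\end{theorem}

\begin{corollary}[Separation on two qubits]\label{cor:sep}
For each $\pi$ with $\theta>0$, and in particular for Werner pairs, all sufficiently small $\varepsilon>0$ give
\[
D_{\rm LOCC}(\rho)\le D_{\rm SEP}(\rho)<D_{\rm PPT}(\rho).
\]
\end{corollary}
The corollary holds because $\varepsilon^{\delta}\log^2(1/\varepsilon)\to0$. The theorem rests on two facts about polynomials.

\begin{lemma}[A positive filter]\label{lem:filter}
There is an absolute constant $C>3$ such that for all integers $J,k\ge1$ there is a polynomial $Q$ with nonnegative coefficients, $Q(0)=1$, degree at most $C^Jk$, and
\[
y^k|Q(-y)|\le3^{k/3^J}\qquad(1\le y\le3).
\]
For fixed $J$, $Q(1)\to1$ as $k\to\infty$.
\end{lemma}

\begin{lemma}[Bernstein coefficients]\label{lem:bern}
Let $V(x)=\sum_{i=0}^nb_i\binom nix^i(1-x)^{n-i}$ have degree at most $\ell<n$, and let $|V|\le G$ on $[0,1]$. Then $|b_i|\le(n+1)\ee^{\ell^2/n}G$ for all $i$.
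\end{lemma}

\appendix
\section{Proofs}\label{app}
\subsection{The promise and the accounting}
\noindent\emph{Proof of Proposition~\ref{prop:promise}.} A delivery protocol with vanishing risk and alarm probability distils $\rho$, which gives the upper bound on the yield.

For the lower bound, distil $m+t$ pairs. Apply a fresh random Clifford unitary on one side and its complex conjugate on the other. Measure $t$ pairs in the $Z$ basis, and raise an alarm on any disagreement~\cite{Barnum,ASY}. The effect operator of an undetected failure is diagonal in the Bell basis. A nonzero error becomes a uniformly random nonzero error, so the risk is at most
\[
\frac{2^t(4^m-1)}{4^{m+t}-1}\le2^{-t}.
\]
Let $t\to\infty$ with $t=o(n)$.

Finally, given any record on which some delivered pair has fidelity below $\tau$, the ideal test fails with probability above $1-\tau$. Markov's inequality gives the last claim. $\square$

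\medskip\noindent\emph{Proof of Lemma~\ref{lem:account}.}
\begin{enumerate}
\item Treat $e$ as a hidden classical variable. After tests spanning $S$, the state is $\sigma_e$ applied to $N-\dim S$ perfect pairs encoded in a known stabilizer code. For $s\in S^\perp$ it is an eigenvector of $\sigma_s\otimes\bar\sigma_s$ with eigenvalue $(-1)^{\ip se}$.
\item One perfect pair reads this eigenvalue without disturbance. The users apply $\sigma_s$ and $\bar\sigma_s$ controlled on their halves of that pair, and measure those halves in the $X$ basis.
\item At each leaf, append queries for a basis of $S^\perp$. The longer record $T'$ is equivalent to $(T,e+S)$. It lets the users correct the error and decode $N-\dim S$ perfect pairs.
\item Run the plan on $R$ independent batches, one node at a time. At a query node $v$, the answers of the batches that reach it are independent bits of entropy $\eta_v$. As in breeding~\cite{BBPSSW}, they are determined with probability $1-o(1)$ by $R\Pr(v)\eta_v+o(R)$ random parities. Each parity is one check on the union of the batches and costs one perfect pair.
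\item The net output per batch tends to
\[
N-\sum_{\rm tests}\Pr(v)-\sum_{\rm queries}\Pr(v)\eta_v=N-U-H(T'),
\]
by the chain rule. Also $H(T')=NH(\rho)-H(e\mid T')$.
\item If the net output is not positive, the lemma is trivial. Otherwise obtain the first stock of perfect pairs by hashing, and refill it from the output of each run. Let $R\to\infty$ and then let the number of runs grow. The first stock has vanishing cost per pair. $\square$
\end{enumerate}

\subsection{Search along one axis}
\noindent\emph{Proof of Theorem~\ref{thm:two}.} Relabel the axes so that $\pi_Z=\theta$. Call $X$ and $Y$ errors \emph{flips}; they have probability $q=(1-\theta)\varepsilon$. Take $N=2^m$ pairs as the leaves of a binary tree, with $m=\lceil\log(1/\varepsilon)\rceil$.

Query the $Z$ parity of the root. Then work down the tree. At an odd node, test the parity of the left child. At an even node, query it.
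\begin{enumerate}
\item \emph{The tests are fair.} All earlier checks act equally on the pairs of the current node. Exchanging its halves preserves the error law and the earlier answers. At an odd node it changes the new answer. So the tests are linearly independent and $U=0$.
\item \emph{Most flips are caught.} Call a flip at pair $i$ \emph{caught} if $Z_i\in S$. Suppose the path to $i$ ends with exactly $j<m$ steps to the right. The ancestor of size $2^j$ is then a left child. If its parent contains no other flip, that ancestor is tested, and so is the left child of every later node on the path. The sum of these tests is $Z_i$.

A flip at $i$ therefore escapes with probability at most $2^{j+1}q$. A fraction $2^{-j-1}$ of the pairs has this value of $j$, and one pair has $j=m$. The expected number of caught flips is at least $Nq(1-mq-2^{-m})$.
\item \emph{Each caught flip saves its type.} The record $T$ gives the positions of the flips and nothing else. The coset $e+S$ is determined by $T$ and the errors on all pairs other than the caught flips. Given these, each caught flip has entropy $\eta=h(\pi_X/(1-\theta))\le1$, independently. Hence
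\[
H(e\mid T,e+S)\ge N\big[q\eta-\varepsilon^2(m+1)\big].
\]
\end{enumerate}
Since $H(\rho)-q\eta=h(\varepsilon)+\varepsilon h(\theta)$, Lemma~\ref{lem:account} completes the proof. $\square$

\subsection{Hidden types}
\noindent\emph{Proof of Theorem~\ref{thm:three}.} Use Definition~\ref{def:plan}, with $\varepsilon$ so small that $c\ge256$. Call a block \emph{single} if it has exactly one nonzero label and \emph{crowded} if it has more. A block is single with probability between $\lambda(1-\lambda)$ and $\lambda$, and crowded with probability at most $\lambda^2/2$. Every active block is single or crowded. Call a block \emph{clean} if both it and its helper are single.
\begin{enumerate}
\item \emph{Clean blocks are active.} A single active helper has $\ip wd=1$ on its one nonzero label. So $[g]=g(u^*)$, where $u^*$ is the address of that label. Let $(\xi,\beta)$ be the entry of $u^*$ in the slot of a clean block with total $a$. Then $y=a+\xi$, and the clean block receives the axis $w=\omega^{1+\beta}a$. This is nonzero and differs from $a$, so $\ip wa=1$.

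\item \emph{The plan rarely stops.} Fix $J$ and let $B\to\infty$. The following counts hold with probability tending to one. Each generation has at most $\lambda^2B$ crowded blocks. Hence at most $c\lambda^2B\le64B/c$ blocks of the next generation have a crowded helper. Which blocks these are depends only on earlier generations.

By the law of large numbers, the next generation has at least
\[
(1-64/c)\lambda(1-\lambda)B-o(B)>B/c
\]
clean blocks. Generation $0$ also has more than $B/c$ active blocks. By induction the plan does not stop. The same count shows that each generation $t\ge1$ has at most $\lambda^2B+64\lambda B/c+o(B)$ active blocks that are not clean.

\item \emph{The halving tests are fair.} The current set of couples has odd parity, and all earlier checks act equally on its couples. Exchanging its halves changes the new answer and preserves the earlier ones. Each halving test is independent of the earlier tests. So is the last test of a block, which uses a new axis.

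\item \emph{The last test of a clean block is fair.} Change the labels in two places. Replace the block's label $a$ by $a+w$. Move the helper's nonzero label to the same position in the cell whose address has $(\xi+w,1-\beta)$ in this slot and is otherwise unchanged. This is an involution. It preserves probabilities and keeps the block clean.

It also preserves every earlier answer. The value $y=a+\xi$ is unchanged. From $1+\omega+\omega^2=0$ we get $\omega^{2-\beta}(a+w)=w$, so the axis is unchanged. All other earlier checks on the block see its labels only through $\ip wd$. All other earlier checks on the helper see only its total or its other slots, because helpers are finished later or not at all.

The last answer changes by $\ip{\omega w}{w}=1$. It is therefore uniform given the earlier answers and the event that the block is clean. Conditioning does not increase entropy, so $U$ is at most the expected number of active blocks of generations $1,\dots,J$ that are not clean. By step 2,
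\[
U\le JB\lambda\cdot O(1/c)+o(B).
\]

\item \emph{Almost every clean block saves a bit.} In a clean block the search ends at the couple with nonzero label $d$. Unless that couple is the last of its cell, the search moves left at some step. From then on the parity check of the current set lies in $S$. So $S$ contains both $(w,w)$ and $(\omega w,\omega w)$ on this couple, and hence $(d,d)$.

Exchanging the errors of the couple's two pairs adds $(d,d)\ne0$ to $e$. It preserves the probability of $e$, the record $T$ and the coset $e+S$. These exchanges act independently on different couples, and the couples with both checks in $S$ and nonzero label are determined by $T$. So $H(e\mid T,e+S)$ is at least their expected number.

The position within the cell is uniform and does not affect parts (i) and (ii) of the plan. Step 2 gives
\[
H(e\mid T,e+S)\ge JB\lambda\,[1-O(1/c)-1/L]-o(B).
\]
\end{enumerate}
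The plan uses $N=2(J+1)B\lambda/q$ pairs, and $1/L=O(1/c)$. Let $B\to\infty$ and then $J\to\infty$ in Lemma~\ref{lem:account}. This gives
\[
D_{\rm LOCC}\ge1-h(\varepsilon)-\varepsilon\log3+\tfrac q2[1-O(1/c)],
\]
which is the claim. $\square$

\subsection{The converse}
\noindent\emph{Proof of Lemma~\ref{lem:core}.} Put $k=\varepsilon n$ and $\kappa_y=\Phi+y\sum_a\pi_a\Phi^a$. The polynomial
\[
W(y)=\tr M\kappa_y^{\otimes n}=\sum_ef(e)\,y^{|e|}\prod_{i:\,e_i\ne0}\pi_{e_i}
\]
has nonnegative coefficients.
\begin{enumerate}
\item \emph{A bound on the real axis.} The eigenvalues of $\kappa_y^\Gamma$ are $(y-1)/2$ and the three numbers $[1+y(1-2\pi_a)]/2$. For $-\ee^\theta\le y\le1$ the last three are nonnegative, because $\ee^\theta(1-2\theta)\le1$. Then
\[
\|\kappa_y^\Gamma\|_1=\tfrac{1-y}2+\tfrac{3+y}2=2 .
\]
By (ii), $|W|\le G$ on $[-\ee^\theta,1]$. Since $|W(y)|\le W(|y|)$, the same holds on the unit disc.

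\item \emph{A bound on a larger disc.} Each $\pi_a$ is at most $1-2\theta\le\ee^{-2\theta}$. By (iii), $|W(y)|\le G\ee^{\Lambda k}$ for $|y|\le\ee^\theta$.

\item \emph{A bound on an annulus.} Define the subharmonic function
\[
v(y)=\frac1k\ln\frac{|W(y)|}{G}-\ln|y|\qquad(y\ne0).
\]
Let $y_0=\varepsilon/(1-\varepsilon)\le1/5$. By (i),
\[
W(y_0)\le(1-\varepsilon)^{-n}=2^{nh(\varepsilon)}y_0^k\le Gy_0^k .
\]
So $v\le0$ on the circles $|y|=y_0$ and $|y|=1$, and hence between them.

\item \emph{A bound just outside the unit circle.} Let $u(\zeta)=k^{-1}\ln(|W(-\ee^\zeta)|/G)$. Consider the quarter disc $|\zeta|<\theta$, $0<\arg\zeta<\pi/2$. By step 1, $u\le0$ on its two straight sides. By step 2, $u\le\Lambda$ on its arc. The harmonic function
\[
\frac2\pi\arg\frac{\theta^2+\zeta^2}{\theta^2-\zeta^2}
\]
is $0$ on the sides and $1$ on the arc, and it is at most $(4/\pi)\arctan(|\zeta|^2/\theta^2)$. Apply the maximum principle here and in the mirror image. For $|\zeta|<\theta$ with $\operatorname{Re}\zeta\ge0$ we get
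\[
v(-\ee^\zeta)=u(\zeta)-\operatorname{Re}\zeta\le\frac{2\Lambda|\zeta|^2}{\theta^2}-\operatorname{Re}\zeta .
\]

\item \emph{A strict gain on the unit circle.} Let $r=\theta^2/(40\Lambda)$. On the circle $\zeta=r\ee^{i\phi}$, steps 3 and 4 give
\[
v(-\ee^\zeta)\le r/20-r\max(\cos\phi,0).
\]
The mean of $\max(\cos\phi,0)$ is $1/\pi$. For $|\zeta|\le r/2$ the Poisson kernel of this circle is at least $1/3$. There,
\[
v(-\ee^\zeta)\le\frac r{20}-\frac r{3\pi}\le-\frac r{20}.
\]
Thus $v\le-r/20$ on an arc of length $r$ of the unit circle.

The Poisson kernel of the annulus $1/4<|y|<1$ at the point $1/2$ is bounded below by a positive absolute constant. Since $v\le0$ on the rest of the boundary, $v(1/2)\le-c_2r^2$ with an absolute constant $c_2>0$. That is,
\begin{equation}\label{eq:up}
W(1/2)\le G\,2^{-k}\ee^{-c_2r^2k}.
\end{equation}

\item \emph{Success gives a lower bound.} With $P$ the error law of $\rho^{\otimes n}$,
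\[
W(1/2)=(1-\varepsilon)^{-n}\sum_ef(e)P(e)(2y_0)^{-|e|}.
\]
By (i), $\sum_ef(e)P(e)\ge1/2$. Also $|e|\ge k-n^{2/3}$ with probability tending to one. Hence $W(1/2)\ge2^{nh(\varepsilon)-k-o(n)}$. Comparison with Eq.~\eqref{eq:up} proves the lemma. $\square$
\end{enumerate}

\noindent\emph{Proof of Theorem~\ref{thm:conv}, separable operations.} Let the operation have Kraus operators $A_o\otimes B_o$, output dimension $K$ on each side, and fidelity at least $0.9$. Put $G=\max(2^n/K,\,2^{nh(\varepsilon)})$. We may assume that $G\le2^{n[h(\varepsilon)+\varepsilon]}$ for infinitely many $n$. Otherwise the surcharge of this sequence of operations is at least $\varepsilon$.
\begin{enumerate}
\item \emph{Trim the large singular values.} Let $\Pi_o$ project onto the eigenvectors of $A_oA_o^\dagger$ with eigenvalue at most $100\|A_o\|_2^2/K$. It removes at most $K/100$ dimensions. Put $A_o'=\Pi_oA_o$ and
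\[
M=\sum_o(A_o'\otimes B_o)^\dagger\,\Phi_K\,(A_o'\otimes B_o).
\]
Then $0\le M\le I$. The projector $\Pi_o\otimes I$ moves the vector $|\Phi_K\rangle$ by at most $0.1$, so it changes the operator $\Phi_K$ by at most $0.2$ in norm. Thus $\tr M\rho^{\otimes n}\ge0.7$, and (i) holds.

\item \emph{Partial transposition.} We have $-I/K\le\Phi_K^\Gamma\le I/K$, and $M^\Gamma$ is obtained by replacing $\Phi_K$ with $\Phi_K^\Gamma$ and $B_o$ with $\bar B_o$. Therefore
\[
\pm M^\Gamma\le\frac1K\sum_oA_o^\dagger A_o\otimes(B_o^\dagger B_o)^T=\frac IK ,
\]
which is (ii).

\item \emph{Growth.} The trace of the completeness relation is $\sum_o\|A_o\|_2^2\|B_o\|_2^2=4^n$. Hence
\begin{align*}
\sum_ef(e)=\tr M&=\frac1K\sum_o\|A_o'^\dagger\bar B_o\|_2^2\\
&\le\frac1K\sum_o\|A_o'\|_\infty^2\|B_o\|_2^2\\
&\le\frac{100\cdot4^n}{K^2}\le100\,G^2 .
\end{align*}
For $\varepsilon\le1/6$ we have $h(\varepsilon)+\varepsilon\le2\varepsilon\log(1/\varepsilon)$. So (iii) holds for large $n$ with $\Lambda=2\log(1/\varepsilon)$.
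\end{enumerate}
Lemma~\ref{lem:core} shows that $G>2^{nh(\varepsilon)}$ for large $n$. So $G=2^n/K$, and the lemma gives the stated bound. $\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:conv}, stabilizer protocols.} The errors that reach a leaf form a coset of $S^\perp$. Those corrected there form at most one coset $\hat e+S$, and the others give fidelity zero. Keep only the leaves that correct some $\hat e$ with $|\hat e|\le2k$, where $k=\varepsilon n$. Define $M$ from their Kraus operators, without trimming, and define $G$ as before. Conditions (i) and (ii) hold for large $n$.

Let $z=\ee^{-\theta}$. Let $\mu$ be the product law that gives each nonzero one-pair error the probability $(1-z)/4$. Under $\mu$ the mean of $(-1)^{\ip se}$ is $z^{|s|}$. So, for a kept leaf,
\begin{align*}
\sum_{s\in S}z^{|\hat e+s|}&\le z^{-2k}\sum_{s\in S}z^{|s|}=z^{-2k}|S|\,\mu(S^\perp)\\
&\le G\Big[\frac4{z(1-z)}\Big]^{2k}\mu(\hat e+S^\perp).
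\end{align*}
The sets $\hat e+S^\perp$ of different leaves are disjoint. Summing gives (iii) with $\Lambda=2\ln[4/(z(1-z))]=O(\log(1/\theta))$. Apply Lemma~\ref{lem:core}. $\square$

\subsection{PPT operations}
\noindent\emph{Proof of Lemma~\ref{lem:filter}.}
\begin{enumerate}
\item \emph{One factor.} For odd $m$ define
\[
F_m(w)=1+(2m-1)\binom{2m-2}{m-1}\int_0^w[t(1+t)]^{m-1}dt .
\]
It has nonnegative coefficients and degree $2m-1$. For $0\le w\le1/5$, $F_m(w)\le1+2m(0.96)^{m-1}$. The incomplete beta identity gives
\[
F_m(-x)=\sum_{j<m}\binom{2m-1}{j}x^j(1-x)^{2m-1-j}.
\]
So $0\le F_m(-x)\le1$ for $x\in[0,1]$. By Hoeffding's inequality, $F_m(-x)\le\ee^{-m/50}$ for $x\in[3/5,1]$. For $x\ge1$, $|F_m(-x)|\le(2x)^{2m}$.

\item \emph{A ladder of factors.} Write $i=5j+r$ with $0\le j<J$ and $0\le r\le4$. Put
\begin{gather*}
L_i=3^{J-j},\qquad a_i=5(5/3)^r,\\
m_i=2403^{\,i}(110k+1),\\
Q(y)=\prod_{i=0}^{5J-1}F_{m_i}\big(y^{L_i}/a_i\big).
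\end{gather*}
All $L_i$ and $m_i$ are odd, and $5\le a_i<39$. The claims about the coefficients, the degree, $Q(0)$ and $Q(1)$ follow from step 1.

\item \emph{The zones.} Let $I_i=\{y>0:3/5\le y^{L_i}/a_i\le1\}$. The right ends of these intervals increase with $i$. Consecutive intervals meet, because the five with a given $j$ cover $3\le y^{L_i}\le27$. Together they cover $[3^{1/3^J},3]$.

For $1\le y\le3^{1/3^J}$, every factor of $Q(-y)$ lies in $[0,1]$, which gives the bound.

For $y\in I_i$, the later factors lie in $[0,1]$ and factor $i$ is at most $\ee^{-m_i/50}$. For $i'<i$ we have $y^{L_{i'}}\le\exp(4\cdot3^{i-i'})$. So factor $i'$ has modulus at most $\exp(8\cdot3^{i-i'}m_{i'})$. These exponents sum to at most $24m_i/2400=m_i/100$. Hence $|Q(-y)|\le\ee^{-m_i/100}\le3^{-k}$. $\square$
\end{enumerate}

\noindent\emph{Proof of Lemma~\ref{lem:bern}.} Let
\[
P(s)=\sum_ib_i\binom nis^i=(1+s)^nV\!\Big(\frac s{1+s}\Big).
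\]
Then $R(w)=P(-w^2)/(1-w^2)^{n-\ell}$ is a polynomial of degree at most $2\ell$. On the imaginary axis, $|R(w)|\le G|1+w|^{2\ell}$. By the maximum principle the same holds for $\operatorname{Re}w\ge0$.

Let $|s|=r$, and choose $w$ with $-w^2=s$ and $\operatorname{Re}w\ge0$. Then $|1\pm w|^2=(1+r)(1\pm t)$ for some $t\in[0,1]$. So
\begin{align*}
|P(s)|&\le G(1+r)^n(1+t)^{\frac{n+\ell}2}(1-t)^{\frac{n-\ell}2}\\
&\le G(1+r)^n\ee^{\ell^2/n},
\end{align*}
since the maximum is at $t=\ell/n$. For $0<i<n$, use Cauchy's estimate with $r=i/(n-i)$, together with
\[
(1+r)^nr^{-i}=2^{nh(i/n)}\le(n+1)\binom ni .
\]
The remaining coefficients are $b_0=V(0)$ and $b_n=V(1)$. $\square$

\medskip\noindent\emph{Proof of Theorem~\ref{thm:ppt}.} We use the following result of Rains~\cite{Rains01}. If $0\le M\le I$ and $\|M^\Gamma\|_\infty\le1/K$, then some PPT operation turns $\rho^{\otimes n}$ into $\Phi_K$ with fidelity $\tr M\rho^{\otimes n}$.
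\begin{enumerate}
\item \emph{The operator.} Let $J$ be the largest integer with $C^J\le\varepsilon^{-1/4}$, and let $k=\lceil\varepsilon n+n^{2/3}\rceil$. With $Q$ from Lemma~\ref{lem:filter}, define $f_j$ by
\[
W(y)=\frac{Q(y)}{Q(1)}\sum_{j\le k}\binom njy^j=\sum_jf_j\binom njy^j .
\]
For small $\varepsilon$ and large $n$, the degree is $\ell\le2\varepsilon^{-1/4}k\le n/2$. Binomial coefficients increase up to $n/2$, so $0\le f_j\le1$. Also $f_j\ge1/Q(1)$ for $j\le k$. Thus $M=\sum_ef_{|e|}\Phi^e$ satisfies $0\le M\le I$ and $\tr M\rho^{\otimes n}\to1$.

\item \emph{Its partial transpose.} The operator $[\Phi+t(I-\Phi)]^\Gamma$ equals $(1+t)/2$ on the symmetric subspace and $(3t-1)/2$ on the antisymmetric one. So the eigenvalues of $M^\Gamma$ are $(-1)^i2^{-n}b_i$, where
\[
b_i=\sum_jf_j\,[t^j]\big\{(1+t)^{n-i}(1-3t)^i\big\}
\]
and $[t^j]$ extracts a coefficient. The binomial theorem gives
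\[
\sum_ib_i\binom nix^i(1-x)^{n-i}=W(1-4x).
\]

\item \emph{The rate.} For $|y|\le1$ we have $|Q(y)|\le Q(1)$. With Lemma~\ref{lem:filter}, this gives $|W|\le2^{nh(k/n)}3^{k/3^J}$ on $[-3,1]$. Lemma~\ref{lem:bern} now bounds $\|M^\Gamma\|_\infty$. Taking $K=\lfloor1/\|M^\Gamma\|_\infty\rfloor$ and $n\to\infty$ yields
\[
\Delta_{\rm PPT}\le\varepsilon\,3^{-J}\log3+4\varepsilon^{3/2}\log\ee .
\]
\end{enumerate}
This is $O(\varepsilon^{1+\delta})$ with $\delta=\log3/(4\log C)$. $\square$

\end{document}
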